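# Stable Monotone Submodular Maximization: A Computational Threshold at $1-\kappa$

Claude

*Autonomous unpublished manuscript*

## Abstract

In private submodular maximization, one individual can change the objective by at most $\Delta$. We ask whether an approximation algorithm can pass this low sensitivity on to its solution, so that only a small fraction of the chosen elements changes. Scale the optimum to be of order one, and let $\kappa$ be the total curvature. We show that for efficient algorithms the threshold is $1-\kappa$, rather than the usual $1-\frac{\kappa}{e}$. Below $1-\kappa$, a polynomial-time algorithm for matroid and knapsack polytopes moves an $\tilde{\mathcal O}(\sqrt\Delta)$ fraction of its solution, and this exponent is optimal for efficient algorithms. Above $1-\kappa$, every algorithm that selects $r$ elements using at most $e^{\Delta r}$ value queries must move a constant fraction. In particular, without a curvature bound, no efficient constant-factor algorithm is stable. The obstacle is computational: with unlimited queries, the $\tilde{\mathcal O}(\sqrt\Delta)$ bound is attainable at every ratio below $1-\frac{\kappa}{e}$.

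## 1 Introduction

Let $V$ be a ground set of $n$ elements. A function $F:2^V\to\mathbb R$ is submodular if the marginal value $F(S\cup\{i\})-F(S)$ of an element $i\notin S$ never increases as $S$ grows. Its multilinear extension is
$$f(x)=\mathbb E_{S\sim x}[F(S)],\qquad x\in[0,1]^V,$$
where $S$ contains each $i$ independently with probability $x_i$.

Sadeghi and Fazel (2021) study the private maximization of $f$ over matroid and knapsack polytopes. They make two assumptions: $F$ has total curvature $\kappa$, and changing one individual's data changes every value of $F$ by at most $\Delta$. We keep both assumptions and ask for something weaker than privacy. If the objective hardly depends on any individual, can we compute a solution that hardly depends on any individual?

**Example 1.** *A distributor stocks $r$ products for $T$ clients and maximizes the average of their bounded submodular utilities. One client is replaced, so that $\Delta=\mathcal O(1/T)$, and the stock is recomputed from scratch. How many products change? When $1\ll T\ll r$, useful private algorithms do not exist. One would still hope that most of the stock stays the same.*

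We show that an exponential-time algorithm achieves this, and that no efficient constant-factor algorithm that queries the objective does.

### 1.1 Preliminaries

**Notations.** We write $t_+=\max\{t,0\}$, $\mathbf 1$ for the all-ones vector, and $1_S$ for the indicator of $S$. Objectives are monotone, submodular and normalized by $F(\emptyset)=0$. Thus $\nabla f\succeq0$, and $x\preceq x'$ implies $\nabla f(x)\succeq\nabla f(x')$.

**Total curvature.** $F$ has curvature at most $\kappa\in[0,1]$ if $F(V)-F(V\setminus\{i\})\ge(1-\kappa)F(\{i\})$ for all $i$. The value $\kappa=1$ imposes no restriction.

**Constraints.** The constraint set $P\subseteq[0,1]^V$ is compact and convex, and contains a fixed point $u$ with positive entries. Put
$$R=\max_{x\in P}\|x\|_1,\qquad \Lambda=1+\max_i\ln(1+1/u_i),\qquad \mathrm{OPT}(F)=\max_{x\in P}f(x).$$
For a matroid or knapsack in which all singletons are feasible, $u=\mathbf 1/n$ gives $\Lambda=\mathcal O(\ln n)$. The cardinality polytope $P_r=\{x\in[0,1]^V:\|x\|_1\le r\}$ is a special case of both. For $P_r$ we take $u=\frac rn\mathbf 1$, so $R=r$ and $\Lambda=\mathcal O(\ln\frac{en}{r})$.

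### 1.2 Related work

**Private submodular maximization.** Without privacy, the best ratio attainable with polynomially many queries is $1-\frac\kappa e$ (Sviridenko et al., 2017). Private algorithms for $\Delta$-sensitive objectives appear in Mitrovic et al. (2017), Sadeghi and Fazel (2021) and Zadicario and Milo (2026). Privacy implies stability. However, $\epsilon$-differential privacy forces an additive error of $\Omega(r\Delta/\epsilon)$ (Gupta et al., 2010), so it gives nothing in our regime $\Delta\gg1/r$.

**Sensitivity of algorithms.** Measuring stability by earth mover's distance follows Varma and Yoshida (2021). McMeel and Yoshida (2020) study the deletion of a ground-set element. They prove $\Omega(r)$ lower bounds for several classes of greedy-type algorithms, including under bounded curvature. Our perturbation is different, and our lower bounds apply to every algorithm within a query budget.

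**Bounded recourse.** Here the algorithm remembers its previous solution. For arriving elements and constant recourse, the best ratio is $2/3$ with unlimited computation (Dütting et al., 2025) and $2-\sqrt2$ with polynomially many queries (Fu et al., 2026). This is the closest computational separation that we know. In that model one arrival may change the optimum substantially, and constant ratios remain efficiently attainable.

Buchbinder et al. (2025) obtain competitive recourse for changing objectives. They work with an intractable concave extension and then make the method efficient by cutting planes. Section 3.2 uses the same idea of a concave extension. Section 4 shows that in our setting it cannot be made efficient.

**Techniques.** Replacing $F$ by a linear function at a loss of $1-\kappa$ is standard; see, for example, Horel and Singer (2016). Shapley values have been studied under bounded curvature (Balkanski et al., 2017) and under errors in the game (Yan et al., 2020). Our lower bounds hide information from typical queries, as in Feige et al. (2011) and Vondrák (2013). They also use layers, as in Balkanski and Singer (2018) and Li et al. (2020). To our knowledge, using layers to amplify a perturbation is new.

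### 1.3 Contributions

- In Section 3.1, we give a polynomial-time algorithm with ratio $1-\kappa-\eta$ and sensitivity $\tilde{\mathcal O}(R\sqrt\Delta)$, for fixed $\kappa<1$ and $\eta>0$ (Theorem 1). It rests on a dimension-free bound on the sensitivity of the Shapley value.
- In Section 3.2, we observe that unlimited queries give the same sensitivity at ratio $1-\frac\kappa e-\eta$ (Theorem 2).
- In Section 4, we prove our main result: ratio $1-\kappa+\eta$ with at most $e^{\Delta r}$ queries forces sensitivity $\eta r/4$ (Theorem 3). For any fixed small $\Delta$, the instances have $n=\mathcal O(r)$, so stability needs $e^{\Omega(n)}$ queries.
- We extend this lower bound to averages of bounded utilities, as in Example 1 (Theorem 4). We also show that efficient algorithms cannot improve the rate $\sqrt\Delta$ at any positive ratio (Theorem 5).

As in Sadeghi and Fazel (2021), our algorithms output fractional points. For cardinality constraints, Lemma 1 rounds them stably. We do not give a stable rounding for general matroids or knapsacks. The lower bounds hold for both fractional and integral outputs.

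## 2 Sensitivity

Let $\mathcal F_\kappa$ be the class of objectives with curvature at most $\kappa$ and $\mathrm{OPT}(F)\le1$. An algorithm $\mathcal A$ may be randomized. It makes adaptive queries for exact values $F(S)$ and returns a point $\mathcal A(F)\in P$. It may depend on $P$, $\kappa$ and $\Delta$.

For random points $X,X'$, let $\mathrm{EM}(X,X')$ be the infimum of $\mathbb E\|X-X'\|_1$ over all couplings. Sets are identified with their indicators.

**Definition 1.** *$\mathcal A$ has ratio $\alpha$ if $\mathbb E[f(\mathcal A(F))]\ge\alpha\,\mathrm{OPT}(F)$ for all $F\in\mathcal F_\kappa$ with $\mathrm{OPT}(F)\ge\frac14$. For $\Delta\in(0,1]$, its sensitivity is*
$$\mathrm{sens}_\Delta(\mathcal A)=\sup\big\{\mathrm{EM}(\mathcal A(F),\mathcal A(F')):F,F'\in\mathcal F_\kappa,\ \|F-F'\|_\infty\le\Delta\big\}.$$

The bounds on $\mathrm{OPT}$ fix the scale against which $\Delta$ is measured. Sensitivity is always at most $2R$. It is at most $2\epsilon R$ for an algorithm that is $\epsilon$-differentially private with respect to these pairs.

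**Lemma 1.** *Let $P=P_r$. Without queries, one can round $x\in P_r$ to a random set $S(x)$ of size at most $r$ such that, for all $F\in\mathcal F_1$,*
$$\mathbb E[F(S(x))]\ge f(x)-r^{-1/2},\qquad \mathrm{EM}(S(x),S(x'))\le2\|x-x'\|_1.$$

*Proof.* Draw independent uniform $t_i\in[0,1]$ and let $X=\{i:t_i\le x_i\}$. Keep the first $\min\{r,|X|\}$ elements of $X$ in a uniformly random order of $V$. Adding one element to $X$ changes the result by at most two elements. Sharing the randomness therefore proves the second claim.

Expected increments along a random order are non-increasing. So if $|X|>r$, then $\mathbb E[F(S(x))\mid X]\ge rF(X)/|X|$. Since $F(S(x))\le1$, in all cases
$$F(X)\le\mathbb E[F(S(x))\mid X]+(|X|-r)_+/r.$$
Finally, $\mathbb E(|X|-r)_+\le\sqrt{\mathrm{Var}|X|}\le\sqrt r$. □

## 3 Stable algorithms

Both algorithms use the regularizers $\rho_i(t)=(t+u_i)\ln(1+t/u_i)$. On $[0,1]$ they satisfy
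$$0\le\rho_i(t)\le\Lambda t,\qquad 0\le\rho_i'(t)\le\Lambda,\qquad \rho_i''(t)=\frac1{t+u_i}.$$

### 3.1 Regularized Shapley algorithm

Assume $\kappa<1$ and $\eta\in(0,1]$. For an order $\pi$ of $V$, let $w_i^\pi$ be the marginal value of $i$ with respect to its predecessors. The Shapley value is $\varphi=\mathbb E_\pi[w^\pi]$ for uniform $\pi$. Equivalently, $\varphi=\int_0^1\nabla f(p\mathbf 1)\,dp$ (Owen, 1972).

Submodularity gives $\sum_{i\in S}w^\pi_i\le F(S)\le\sum_{i\in S}F(\{i\})$. Curvature gives $(1-\kappa)F(\{i\})\le w_i^\pi\le F(\{i\})$. Hence every average $w$ of such vectors satisfies
$$(1-\kappa)f(x)\le\langle w,x\rangle\le f(x).\tag{1}$$

> **Algorithm 1** Regularized Shapley algorithm
>
> **Input:** $P$, $\kappa$, $\Delta$, $\eta$ and a value oracle for $F$.
> 1. Set $m=\big\lceil\frac{\ln(2n)}{(1-\kappa)\Delta}\big\rceil$ and $\lambda=\frac{\eta}{8\Lambda}$.
> 2. Let $w$ be the average of $w^\pi$ over $m$ independent uniform orders.
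> 3. Define $J_w(x)=\langle w,x\rangle-\lambda\sum_i(w_i+\frac1R)\rho_i(x_i)$.
>
> **Output:** $x(w)=\arg\max_{x\in P}J_w(x)$.

We compare non-negative vectors in the metric
$$\mathrm{dist}(w,w')=\max_{v\in P}\Big(\sum_iv_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\Big)^{1/2}.$$

**Lemma 2.** *If $F,F'\in\mathcal F_\kappa$ and $\|F-F'\|_\infty\le\Delta$, their Shapley values satisfy*
$$\mathrm{dist}(\varphi,\varphi')^2\le\frac{8\Delta\ln(e/\Delta)}{1-\kappa}.$$

*Proof.* Fix $A\subseteq V$, $t\in(0,1]$ and $p\in[0,1-t]$. Then
$$\begin{aligned}
t\langle\nabla f((p+t)\mathbf 1),1_A\rangle&\overset{(a)}\le f(p\mathbf 1+t1_A)-f(p\mathbf 1)\\
&\overset{(b)}\le f'(p\mathbf 1+t1_A)-f'(p\mathbf 1)+2\Delta\\
&\overset{(c)}\le t\langle\nabla f'(p\mathbf 1),1_A\rangle+2\Delta.
\end{aligned}$$
Here $f'$ is the extension of $F'$. Steps (a) and (c) use that gradients reverse order, and (b) uses $|f-f'|\le\Delta$. Divide by $t$ and integrate over $p$. The omitted interval $[0,t]$ contributes at most $tF(\{i\})\le t\varphi_i/(1-\kappa)$ to $\varphi_i$. Taking $t=(1-\kappa)\theta$ with $\theta\in(0,1]$, we obtain
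$$\sum_{i\in A}(\varphi_i-\varphi_i'-\theta\varphi_i)\le\frac{2\Delta}{(1-\kappa)\theta}.$$

Let $M_i=\max\{\varphi_i,\varphi_i'\}$ and $\delta_i=|\varphi_i-\varphi_i'|/M_i$, with $0/0=0$. Maximizing over $A$ and adding the symmetric inequality gives
$$\sum_iM_i(\delta_i-\theta)_+\le\frac{4\Delta}{(1-\kappa)\theta}.$$
We have $(\sqrt{\varphi_i}-\sqrt{\varphi_i'})^2\le M_i\delta_i^2$ and
$$\delta_i^2\le2\Delta+2(\delta_i-\sqrt\Delta)_+^2=2\Delta+4\int_{\sqrt\Delta}^1(\delta_i-\theta)_+\,d\theta.$$
For $v\in P$, we have $v_i\le1$, and $\sum_iv_iM_i\le2$ by (1). Hence $\sum_iv_iM_i\delta_i^2\le4\Delta+\frac{8\Delta\ln(1/\Delta)}{1-\kappa}$. □

**Lemma 3.** $\|x(w)-x(w')\|_1\le6R\,\mathrm{dist}(w,w')/\lambda$.

*Proof.* Write $x=x(w)$, $x'=x(w')$, $h=x-x'$ and $v=(x+x'+u)/3\in P$. Between $x_i$ and $x_i'$ we have $\rho_i''\ge1/(3v_i)$. The optimality of $x$ therefore gives
$$J_w(x)-J_w(x')\ge\frac\lambda6\sum_i\Big(w_i+\frac1R\Big)\frac{h_i^2}{v_i}.$$
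Add the corresponding inequality for $x'$, and put $N^2=\sum_i(w_i+w_i'+\frac2R)h_i^2/v_i$. The map $t\mapsto t-\lambda\rho_i(t)$ is $1$-Lipschitz, so
$$\frac\lambda6N^2\le\sum_i|w_i-w_i'|\,|h_i|\le\sqrt2\,\mathrm{dist}(w,w')\,N.$$
The last step uses $|a-b|\le|\sqrt a-\sqrt b|\sqrt{2(a+b)}$ and Cauchy–Schwarz. Finally, $\|h\|_1^2\le R\sum_ih_i^2/v_i\le R^2N^2/2$. □

The two lemmas yield the guarantee for Algorithm 1.

**Theorem 1.** *Algorithm 1 makes $\mathcal O\big(\frac{n\ln(2n)}{(1-\kappa)\Delta}\big)$ queries, has ratio $1-\kappa-\eta$, and has sensitivity*
$$\mathcal O\left(\frac{R\Lambda}{\eta}\sqrt{\frac{\Delta\ln(e/\Delta)}{1-\kappa}}\right).$$

*Proof.* Let $x^*$ be optimal and $x=x(w)$. By (1),
$$f(x)\ge J_w(x)\ge J_w(x^*)\ge\langle w,x^*\rangle-2\lambda\Lambda\ge(1-\kappa)\mathrm{OPT}(F)-\eta/4.$$
This proves the ratio.

Let $\zeta=\max_i|w_i/\varphi_i-1|$, omitting coordinates with $\varphi_i=0$, where also $w_i=0$. Each $w_i^\pi/\varphi_i$ lies in $[0,\frac1{1-\kappa}]$. Hoeffding's lemma and the usual bound on the expected maximum give
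$$\mathbb E\zeta\le\frac1{1-\kappa}\sqrt{\frac{\ln(2n)}{2m}}\le\sqrt{\frac\Delta{1-\kappa}}.$$
By (1), $\mathrm{dist}(w,\varphi)\le\zeta$. Now apply the triangle inequality and Lemmas 2 and 3. □

The last step of Algorithm 1 is an explicit strongly concave program. Over matroid and knapsack polytopes it can be solved to any inverse-polynomial accuracy in polynomial time.

### 3.2 Unlimited queries

The concave closure $f^+(x)$ is the largest value of $\mathbb E[F(S)]$ over distributions with marginals $x$. Calinescu et al. (2007) proved that $f\ge(1-\frac1e)f^+$ for every normalized monotone submodular function.

**Theorem 2.** *Let $\kappa\in[0,1]$ and $\lambda=\frac\eta{4\Lambda}$. The maximizer of $f^+(x)-\frac\lambda R\sum_i\rho_i(x_i)$ over $P$ has ratio $1-\frac\kappa e-\eta$ and sensitivity at most $5R\sqrt{\Delta\Lambda/\eta}$.*

*Proof.* Following Sviridenko et al. (2017), write $F(S)=\sum_{i\in S}\ell_i+F_0(S)$ with $\ell_i=F(V)-F(V\setminus\{i\})$. Then $F_0$ is monotone submodular and $F_0\le\kappa F$. Hence
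$$f^+-f=f_0^+-f_0\le f_0^+/e\le\kappa f^+/e.$$
The maximizer $x$ has $f^+(x)\ge\mathrm{OPT}(F)-\eta/4$, which proves the ratio.

Changing $F$ by at most $\Delta$ changes $f^+$ by at most $\Delta$. With $h$ and $v$ as in Lemma 3, the two optimality inequalities add up to $\frac{\lambda}{3R}\sum_ih_i^2/v_i\le2\Delta$. Thus $\|h\|_1^2\le6R^2\Delta/\lambda$. □

## 4 Query lower bounds

From now on $P=P_r$. We construct two nearly equal functions $G^+$ and $G^-$. In each of $K$ layers, every element has a plus label and a slightly different minus label. With few queries, $G^+$ reveals only the plus labels and $G^-$ reveals only the minus labels.

The mechanism is regression to the mean. Elements selected for their large plus labels have, on average, slightly smaller minus labels. A query with large labels in layer $j-1$ therefore shows which labels the algorithm has seen. Both functions read this sign from the query and use it to choose which labels count in layer $j$. The discrepancy between the labels doubles from each layer to the next. As a result, the two functions need to differ only in the first layer.

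### 4.1 The labels

The labels come from a birth–death chain of Moran type.

**Lemma 4.** *Let $L\ge2$ be an integer and let $d\ge2L$ be even. There is an exchangeable pair $(q^+,q^-)$ in $[0,1]^2$ such that $z=d(q^+-q^-)\in\{-1,0,1\}$ and*
$$\mathbb E[z\mid q^+]=\frac{Lq^+-1}{d},\qquad\mathbb P(q^+=q^-=1)\ge(d+1)^{-L},\qquad\mathbb P(q^+\ge\tfrac12)\ge2^{1-L}.$$

*Proof.* On $\{0,\dots,d\}$, move up from $k$ with probability $(d-k)(k+1)/d^2$. Move down with probability $k(d-k+L-1)/d^2$, and otherwise stay. The two probabilities sum to at most $\frac12+\frac{L-1}d\le1$. Detailed balance holds for
$$\pi(k)=\binom{d-k+L-2}{L-2}\Big/\binom{d+L-1}{L-1},$$
since $\pi(k+1)/\pi(k)=(d-k)/(d-k+L-2)$.

Let $dq^+$ and $dq^-$ be consecutive states of the stationary chain. Reversibility gives exchangeability. The down probability minus the up probability is $(Lk-d)/d^2$, which gives the conditional mean. Next, $\pi(d)\ge(d+1)^{1-L}$, and the chain stays at $d$ with probability at least $\frac12$. Finally, $\sum_{k\ge d/2}\pi(k)=\prod_{j=1}^{L-1}\frac{d/2+j}{d+j}\ge2^{1-L}$. □

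### 4.2 The hard functions

Fix $\gamma\in(0,\frac1{10}]$ and an integer $K\ge1$. Let $C_1$ be a sufficiently large absolute constant. In the derivative estimates below, constants hidden in $\mathcal O(\cdot)$ are absolute and independent of $C_1$. For $1\le j\le K$, set
$$s=\frac\gamma K,\qquad L=\Big\lceil\frac{C_1K^4}{\gamma^6}\Big\rceil,\qquad d_j=2^{K-j+1}L,\qquad \beta_j=\frac{2L}{\gamma d_j^2},\qquad c_j=\frac{Ls}{8d_j}.$$

Independently for each element $i$ and layer $j$, draw $(q_j^+(i),q_j^-(i))$ and $z_j(i)$ from Lemma 4 with $d=d_j$. Put
$$a_j^\pm=q_1^\pm\cdots q_{j-1}^\pm(1-q_j^\pm),\qquad\bar a_j=\tfrac12(a_j^++a_j^-),\qquad b_j=\tfrac12(a_j^+-a_j^-).$$
Then $\sum_ja_j^\pm=1-\prod_jq_j^\pm\le1$.

Let $\mathbb E_+$ denote expectation given all plus labels. A product of numbers in $[0,1]$ is $1$-Lipschitz in each factor, and the layers are independent. Therefore
$$|b_j(i)|\le\frac12\sum_{l\le j}\frac1{d_l}\le\frac1{d_j},\qquad|\mathbb E_+b_j(i)|\le\frac12\sum_{l\le j}\frac L{d_l^2}\le\frac L{d_j^2}.\tag{2}$$

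For $h:V\to\mathbb R$, let $[h]$ be the linear function $x\mapsto\frac1r\sum_ih(i)x_i$. Define
$$y=[1],\qquad A_j^\pm=[a_j^\pm],\qquad\bar A_j=[\bar a_j],\qquad B_j=[b_j],\qquad Z_j=[z_j].$$
Note that $A_j^\pm=\bar A_j\pm B_j$. Fix three smooth functions on $\mathbb R$ whose first three derivatives are bounded:

- $\sigma$ is odd, $|\sigma|\le1$, and $\sigma(t)=1$ for $t\ge1$.
- $\tau$ is odd, $|\tau|\le2$, and $\tau(t)=t$ for $|t|\le1$.
- $g_0$ is convex, vanishes for $t\le-1$, and equals $t$ for $t\ge1$.

Put $g(t)=sg_0(t/s-2)$. This function is convex, vanishes for $t\le s$, and satisfies $0\le g'\le1$ and $g(t)\ge t-2s$.

Put $\Psi(t)=t-\gamma g_0((t-1)/\gamma)$. This function is concave, with $\Psi(0)=0$, $0\le\Psi'\le1$ and $\Psi(t)\le\min\{t,1\}$. It equals $1$ for $t\ge1+\gamma$.

Now define
$$E_1^\pm=\pm\beta_1\tau(B_1/\beta_1),\qquad E_j^\pm=\sigma(Z_{j-1}/c_{j-1})\,\beta_j\tau(B_j/\beta_j)\quad(j\ge2),$$
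$$H^\pm=\psi(y)-\sum_{j=1}^Kg(\bar A_j+E_j^\pm),\qquad\psi(y)=(1+3\gamma)y-\gamma^2y^2/4.$$
Let $G^\pm=\Psi(H^\pm)$ where $y\le1/\gamma$, and $G^\pm=1$ elsewhere. We regard $G^\pm$ as set functions by evaluating them at $1_S$.

Only $E_1^\pm$ depends on the sign, so
$$\|G^+-G^-\|_\infty\le4\beta_1=\frac8{\gamma L4^K}.\tag{3}$$
We also use a *smooth variant*, in which $E_1^\pm=\pm B_1$. Lemmas 5–7 hold for both versions with the same proofs.

**Lemma 5.** *For every labeling, $G^\pm$ are normalized monotone submodular functions with values in $[0,1]$. Their marginal values are at most $(1+4\gamma)/r$.*

*Proof.* Drop the sign and write $\partial_i=r\,\partial/\partial x_i$. By (2) and $c_{j-1}=Ls/(16d_j)$,
$$|\partial_iE_j|=\mathcal O\Big(\frac{\beta_j}{c_{j-1}}+\frac1{d_j}\Big)=\mathcal O\Big(\frac1{\gamma sL}\Big),$$
$$|\partial_i\partial_{i'}E_j|=\mathcal O\Big(\frac{\beta_j}{c_{j-1}^2}+\frac1{c_{j-1}d_j}+\frac1{\beta_jd_j^2}\Big)=\mathcal O\Big(\frac1{\gamma s^2L}\Big).$$
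For $j=1$ the terms involving $c_{j-1}$ are absent. Let $\xi=\mathcal O(1/(\gamma s^2L))$ bound all these derivatives. Then $K\xi/s=\mathcal O(\gamma^2/C_1)$.

Consider the region $y\le2/\gamma$, where $1+2\gamma\le\psi'\le1+3\gamma$. Write $g_j'$ and $g_j''$ for the derivatives of $g$ at $\bar A_j+E_j$. Since $\sum_j\bar a_j\le1$ and $K\xi\le\gamma/2$,
$$\partial_iH=\psi'(y)-\sum_jg_j'\,(\bar a_j(i)+\partial_iE_j)\in[\tfrac32\gamma,\,1+4\gamma].$$
Each factor $\bar a_j(i)+\partial_iE_j$ lies in $[-\xi,1+\xi]$, and $0\le g_j''=\mathcal O(1/s)$. Hence
$$\begin{aligned}\partial_i\partial_{i'}H&=-\frac{\gamma^2}2-\sum_jg_j''\,(\bar a_j(i)+\partial_iE_j)(\bar a_j(i')+\partial_{i'}E_j)-\sum_jg_j'\,\partial_i\partial_{i'}E_j\\&\le-\frac{\gamma^2}2+\mathcal O(K\xi/s)\le0.\end{aligned}$$

Since $H(0)=0$, we get $H\ge\frac32$ and $\Psi(H)=1$ for $1/\gamma\le y\le2/\gamma$. So $G$ is smooth on the whole cube. By the chain rule, $0\le\partial_iG\le1+4\gamma$ and $\partial_i\partial_{i'}G\le0$. Integrating over the edges and two-dimensional faces of the cube proves the lemma. □

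Call a set $S$ with $|S|\le r/\gamma$ *typical* if, for every $j$,
$$|Z_j(S)-\mathbb E_+Z_j(S)|\le c_j,\qquad|B_j(S)-\mathbb E_+B_j(S)|\le\beta_j/2.$$

**Lemma 6.** *Given the plus labels, a fixed set with $|S|\le r/\gamma$ is typical except with probability*
$$p_0=4K\exp\Big(-\frac{\gamma^3r}{128K^24^K}\Big).$$
*On typical sets, $H^+=\psi(y)-\sum_jg(A_j^+)$, which involves only plus labels.*

*Proof.* Given the plus labels, $Z_j(S)$ and $d_jB_j(S)$ are sums of at most $r/\gamma$ independent terms in $[-\frac1r,\frac1r]$. Their permitted deviations $c_j$ and $d_j\beta_j/2$ are at least $c_1=s/(8\cdot2^K)$. By Hoeffding's inequality, each of the $2K$ conditions fails with probability at most $2\exp(-\gamma rc_1^2/2)$. This gives $p_0$.

Let $S$ be typical. By (2), $|\mathbb E_+B_j|\le\beta_j/2$. So $|B_j|\le\beta_j$ and $\beta_j\tau(B_j/\beta_j)=B_j$. In particular, $\bar A_1+E_1^+=A_1^+$. For $j\ge2$ there are two cases.

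If $A_j^+\ge s/2$, then $[q_{j-1}^+]\ge s/2$, because $a_j^+\le q^+_{j-1}$. Lemma 4 gives
$$\mathbb E_+Z_{j-1}=\frac{L[q_{j-1}^+]-y}{d_{j-1}}\ge\frac{Ls/2-1/\gamma}{d_{j-1}}\ge2c_{j-1}.$$
Thus $\sigma(Z_{j-1}/c_{j-1})=1$ and $\bar A_j+E_j^+=A_j^+$.

If $A_j^+<s/2$, then $\bar A_j+E_j^+\le A_j^++2\beta_j\le s$, since $\beta_j\le\frac1{2\gamma L}\le\frac s4$. So $g$ vanishes at both arguments. □

Call a labeling *good* if at least $r$ elements have all their $2K$ labels equal to $1$. On $r$ such elements, $H^\pm=\psi(1)\ge1+\gamma$, so $G^\pm=1$.

**Lemma 7.** *Suppose that $r\ge\gamma^{-2}$, $n\ge2r(d_1+1)^{LK}$ and $(Q+1)p_0\le\gamma$. Let $\mathcal B$ make at most $Q$ queries and return a set of size at most $r$. Let $\mu\in(12\gamma,1]$, and assume that $\mathbb E[G^\pm(\mathcal B(G^\pm))]\ge\mu$ for both signs and all good labelings. Then, for some good labeling,*
$$\mathrm{EM}(\mathcal B(G^+),\mathcal B(G^-))\ge(\mu-12\gamma)r.$$

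*Proof.* By Lemma 4 and a Chernoff bound, the labeling is good except with probability $e^{-r/4}\le\gamma$.

Fix the plus labels and the random bits of $\mathcal B$. Run $\mathcal B$ against the oracle that answers $\Psi(\psi(y)-\sum_jg(A_j^+))$ when $|S|\le r/\gamma$, and $1$ otherwise. If this run does not give a feasible output within $Q$ queries, stop it and output $\emptyset$. Its queries and output do not depend on the minus labels. By Lemma 6, with probability at least $1-\gamma$, all of these sets that have size at most $r/\gamma$ are typical. The run then coincides with the run on $G^+$. Hence $S^+=\mathcal B(G^+)$ is typical with probability at least $1-\gamma$.

On a typical set with $y\le1$,
$$G^+\le y+3\gamma-\sum_j(A_j^+-2s)=\Big[\prod_jq_j^+\Big]+5\gamma\le[q_K^+]+5\gamma.$$
Since $d_K=2L$, such a set also satisfies
$$2Z_K\ge[q_K^+]-\frac1L-2c_K\ge[q_K^+]-\gamma.$$
So $2Z_K-G^+\ge-6\gamma$ on typical feasible sets, while $2Z_K-G^+\ge-3$ on all feasible sets. Averaged over labelings, $\mathbb E[G^+(S^+)]\ge\mu-\gamma$. Therefore
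$$2\,\mathbb E[Z_K(S^+)]\ge\mu-10\gamma.$$

Exchanging the plus and minus labels preserves their distribution and negates every $B_j$ and $Z_j$. Since $\sigma$ and $\tau$ are odd, it exchanges $G^+$ and $G^-$. Thus $S^-=\mathcal B(G^-)$ satisfies $\mathbb E[Z_K(S^-)]=-\mathbb E[Z_K(S^+)]$, and
$$\mathbb E[Z_K(S^+)-Z_K(S^-)]\ge\mu-10\gamma.$$
Labelings that are not good contribute at most $2\gamma$. So for some good labeling the conditional expectation is at least $\mu-12\gamma$. The lemma follows from $|Z_K(S)-Z_K(S')|\le|S\triangle S'|/r$. □

### 4.3 The threshold

We now choose the parameters. In Theorems 3 and 4, $c$ and $C$ are positive absolute constants.

**Theorem 3.** *Let $0<\eta\le\kappa\le1$ and $0<\Delta\le c\eta^3$. Suppose that*
$$r\ge\frac{\ln(1/\Delta)}\Delta,\qquad n\ge r\exp\Big(\big(C\eta^{-1}\ln(1/\Delta)\big)^6\Big).$$
*Every algorithm for $\mathcal F_\kappa$ over $P_r$ with ratio $1-\kappa+\eta$ and at most $e^{\Delta r}$ queries has $\mathrm{sens}_\Delta(\mathcal A)\ge\eta r/4$.*

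*Proof.* Take $\gamma=\eta/34$, and choose $c$ so that $\Delta\le\gamma^3/1024$. Let $K\ge1$ be the largest integer with
$$\frac{\gamma^3}{128K^24^K}\ge2\Delta.$$
Then $(Q+1)p_0\le8Ke^{-\Delta r}\le8K\Delta\le\gamma$, and $r\ge\gamma^{-2}$. Both $K$ and $\ln L$ are $\mathcal O(\ln\frac1\Delta)$, so the assumption on $n$ gives $n\ge2r(d_1+1)^{LK}$.

By maximality, $4^{-K}\le2^{12}K^2\Delta/\gamma^3$. With (3), this gives
$$\|G^+-G^-\|_\infty\le\frac{2^{15}K^2\Delta}{\gamma^4L}\le\Delta.$$

Put $t=\kappa/(1+4\gamma)$ and
$$F^\pm(S)=(1-t)|S|/r+t\,G^\pm(S).$$
By Lemma 5, all marginal values lie between $(1-t)/r$ and $(1-t+\kappa)/r$. Since $1-t\ge1-\kappa$, the curvature is at most $\kappa$. Moreover $\|F^+-F^-\|_\infty\le\Delta$, and $\mathrm{OPT}(F^\pm)=1$ for good labelings.

Let $\mathcal B$ run $\mathcal A$ on $F^\pm$, using its oracle for $G^\pm$, and round by Lemma 1. For good labelings its output satisfies $\mathbb E[F^\pm(S)]\ge1-\kappa+\eta-\gamma$. On feasible sets, $F^\pm\le1-\kappa+4\gamma+G^\pm$. So Lemma 7 applies with $\mu=\eta-5\gamma$, and gives distance at least $(\eta-17\gamma)r=\eta r/2$. Rounding at most doubles distances, which proves the theorem. □

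At the smallest $n$ allowed in Theorem 3, $\Lambda$ is polylogarithmic in $1/\Delta$. On the same instances, Theorems 1 and 2 therefore give sensitivity $r\sqrt\Delta\,\mathrm{polylog}(1/\Delta)$ for fixed $\kappa$ and $\eta$.

The next result treats the decomposable objectives of Example 1. The algorithm has an oracle for the average $F_D$, and none for the individual utilities.

**Theorem 4.** *Let $\alpha\in(0,1]$, $T\ge34/\alpha$, $r\ge C\alpha^{-3}T^2\ln^3T$ and $n\ge r\exp((C\alpha^{-1}\ln T)^6)$. Let $\mathcal A$ have ratio $\alpha$ on $\mathcal F_1$ and make at most $\exp\big(c\alpha^3r/(T\ln T)^2\big)$ queries. Then there are datasets $D^+,D^-$ of $T$ monotone submodular functions with values in $[0,2]$, differing in one function, whose averages satisfy*
$$\mathrm{EM}(\mathcal A(F_{D^+}),\mathcal A(F_{D^-}))\ge\alpha r/4.$$

*Proof.* Use the smooth variant with $\gamma=\alpha/34$ and $K=\lceil\log_2T\rceil$. The exponent in $p_0$ has magnitude $\Omega(\alpha^3r/(T\ln T)^2)$, and $\ln(8K/\gamma)=\mathcal O(\ln T)$. So the size and query conditions of Lemma 7 hold.

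We have $H^+-H^-=g(A_1^-)-g(A_1^+)$ and $|a_1^+-a_1^-|\le1/d_1$. Also $g^{(k)}=\mathcal O(s^{1-k})$ for $1\le k\le3$. Hence, on $y\le1/\gamma$, the $\partial$-derivatives of $H^+-H^-$ of order $k=0,1,2$ are $\mathcal O(1/(\gamma s^kd_1))$.

By the proof of Lemma 5, the first and second derivatives of $H^\pm$ are $\mathcal O(1)$ and $\mathcal O(1/s)$. Since $\Psi^{(k)}=\mathcal O(\gamma^{1-k})$ and $s\le\gamma$, the chain rule bounds the first and second derivatives of $G^+-G^-$ by
$$\mathcal O\Big(\frac1{\gamma s^2d_1}\Big)=\mathcal O\Big(\frac{\gamma^3}{C_1T}\Big)\le\frac{\gamma^3}{T}.$$
For $y\ge1/\gamma$ the difference vanishes.

Let $\Phi(y)=2y/(1+y)$. On $y\le1/\gamma$ it has $\Phi'\ge\gamma^2/2$ and $\Phi''\le-\gamma^3/2$. Therefore
$$F_\pm=\Phi(y)\pm\tfrac{T-1}2(G^+-G^-)$$
are normalized monotone submodular functions, with $F_\pm(V)\le2$.

Let $D^\pm$ consist of $F_\pm$ and $T-1$ copies of $(G^++G^-)/2$. Then
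$$F_{D^\pm}=(1-\tfrac1T)G^\pm+\tfrac1T\Phi(y).$$
For good labelings, $\mathrm{OPT}(F_{D^\pm})=1$, by Jensen's inequality and $\Phi(1)=1$. On feasible sets, $F_{D^\pm}\le G^\pm+\gamma$. Conclude as in Theorem 3, with $\mu=\alpha-5\gamma$. □

### 4.4 The rate below the threshold

A single layer shows that the exponent in Theorem 1 is optimal for efficient algorithms.

**Theorem 5.** *For all $\alpha,\kappa\in(0,1]$ there are $c,C>0$ such that the following holds. If $\Delta\in(0,1]$, $r\ge C\Delta^{-1}\ln(e/\Delta)$ and $n\ge Cr$, then every algorithm for $\mathcal F_\kappa$ over $P_r$ with ratio $\alpha$ and at most $e^{c\Delta r}$ queries has sensitivity at least $cr\sqrt\Delta$.*

*Proof.* Let $C_0\ge2$ bound $|\tau'|$ and $|\tau''|$. Reset the parameters to $\gamma=\alpha/40$, $L=\lceil C_0/(\kappa\gamma)\rceil$ and $Y=2^L$. Let $d$ be the least even integer with $d\ge\sqrt{2LY/\Delta}$, so that $d\ge2L$.

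Give $Yr$ elements independent labels from Lemma 4. All other elements have value zero and are omitted from $[\,\cdot\,]$. With $\bar q=(q^++q^-)/2$, $Z=[z]$ and $\beta=2LY/d$, define
$$2F^\pm=\gamma y-\frac{\kappa\gamma y^2}{8Y}+[\bar q]\pm\frac\beta{2d}\,\tau(Z/\beta).$$
Then $\|F^+-F^-\|_\infty\le\beta/d\le\Delta$.

The last term has first $\partial$-derivatives at most $\kappa\gamma/4$ and second derivatives at most $\kappa\gamma/(4Y)$ in absolute value. So $F^\pm$ are submodular. For every labeled element,
$$\bar q(i)+\gamma-\kappa\gamma/2\le2\partial_iF^\pm\le\bar q(i)+\gamma+\kappa\gamma/4.$$
It follows that $F^\pm\in\mathcal F_\kappa$ and $2\partial_iF^\pm\ge q^+(i)$.

Put $\omega=\gamma L/d=\Theta_{\alpha,\kappa}(\sqrt\Delta)$. Except with probability $e^{-r/4}\le\omega$, at least $r$ elements have $q^+\ge\frac12$. In that case both optima are at least $\frac14$. So the rounded outputs $S^\pm$ satisfy $\mathbb E[F^\pm(S^\pm)]\ge\alpha/4-2\gamma$, averaged over labelings.

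Now call a set typical if $|Z-\mathbb E_+Z|\le\omega$. Then $|Z|\le LY/d+\omega\le\beta$, and
$$2F^+=\gamma y-\kappa\gamma y^2/(8Y)+[q^+].$$
Given the plus labels, a fixed set is atypical with probability at most $2\exp(-r\omega^2/(2Y))$. For suitable $c$ and $C$, the simulation in Lemma 7 shows that $S^+$ is typical except with probability $\omega$.

On typical feasible sets,
$$Z\ge\frac{L[q^+]-1}d-\omega\ge\frac Ld(2F^+-3\gamma).$$
On all feasible sets, $Z-\frac{2L}dF^+\ge-2$. Hence $\mathbb E[Z(S^+)]\ge\frac Ld(\alpha/2-9\gamma)$. Exchanging the signs gives $\mathbb E[Z(S^-)]\le-\frac Ld(\alpha/2-9\gamma)$.

So for some labeling $\mathrm{EM}(S^+,S^-)\ge\alpha Lr/(2d)$. By Lemma 1, the sensitivity is at least $\alpha Lr/(4d)\ge cr\sqrt\Delta$. □

## 5 Conclusion

A low-sensitivity submodular objective has a low-sensitivity solution at every ratio below $1-\frac\kappa e$, but efficient algorithms can find one only up to $1-\kappa$. At that ratio, the sensitivity they can achieve jumps from $\tilde\Theta(r\sqrt\Delta)$ to $\Theta(r)$. Our main construction needs $n/r$ to be quasi-polynomial in $1/\Delta$, and we do not know whether a polynomial suffices. We also leave open the decomposable case in which each individual's utility can be queried separately.
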